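\documentclass[a4paper]{article}
\usepackage[left=2.5cm,right=3cm,top=2.3cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Irreversible Investment with Unknown Profitability:\\
A Short Proof without Smooth Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
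\maketitle

\begin{abstract}
We consider the timing of an irreversible investment whose profits follow a geometric Brownian motion. The drift is unobserved and takes one of two values, both below the discount rate. Gierens and Neumann showed that the investment threshold is a continuous decreasing function of the agent's belief, bounded it from below, and characterized it by a nonlinear integral equation. We give a short, self-contained proof of these results. The threshold is a supremum of ratios of affine functions of the belief, and Bernoulli's inequality shows that these ratios are uniformly Lipschitz. The integral equation follows from a maximum principle applied to small shifts of the threshold. We use neither smooth fit nor the general theory of optimal stopping. The argument also shows that the threshold is strictly decreasing and Lipschitz on the closed interval of beliefs, and it gives uniqueness among all continuous nonincreasing functions that stay at or above the interest on the investment cost.

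\medskip
\noindent\textbf{MSC Codes (2020):} 60G40, 93C41, 93E11
\end{abstract}

\section{Introduction}
A firm that cannot undo an investment has a reason to delay it even when its net present value is positive. If profits follow a geometric Brownian motion with known drift, the firm should wait until they reach an explicit threshold \cite[Sec.~6.1]{DP}. If the drift is unknown, the delay also produces evidence about it, and the threshold becomes a function of the firm's belief.

This paper concerns the model of Gierens and Neumann \cite{GN}, in which the drift has two possible values, both smaller than the discount rate. They prove two theorems on the boundary function $b$, which assigns the threshold to the belief. The first \cite[Theorem~4.1]{GN} says that $b$ decreases continuously from one known-drift threshold to the other and stays above an explicit curve. The second \cite[Theorem~4.7]{GN} says that $b$ is the only function with these properties that solves a certain integral equation. We reprove both, in slightly stronger form, as Theorems~\ref{thm:properties} and~\ref{thm:equation}.

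Stopping problems with a two-point prior on the drift were studied earlier by D\'ecamps, Mariotti and Villeneuve \cite{DMV}, Klein \cite{Klein} and Ekstr\"om and Lu \cite{EL}. Integral equations of the present type appear in \cite{CCMS,CS,DF}. They are usually derived by showing that the value function is smooth enough for a version of Dynkin's formula. The proof in \cite{GN}, the only one we know for this model, takes that route. It starts from an optimal stopping time and establishes local Lipschitz continuity of the value function. It then treats the continuity of $b$ separately on $(0,1)$, at $0$ and at $1$. Finally, it passes through a free boundary problem, smooth fit and an approximation by $C^2$ functions.

We replace these steps by two observations. First, $b$ is a supremum, over stopping times, of ratios of two affine functions of the belief. The four coefficients of such a ratio are comparable, uniformly in the stopping time (Corollary~\ref{cor:comparable}). This gives Lipschitz continuity on all of $[0,1]$ at once. Second, the integral in the equation has one sign for curves strictly below $b$ and the opposite sign for curves strictly above $b$ (Lemma~\ref{lem:sign}). Hence it vanishes for $b$ itself. The optimal stopping time and the integral representation of the value function come out as consequences. The only tools are textbook facts about Brownian motion \cite{KS}: optional sampling, the Cameron--Martin formula, the strong Markov property and the oscillation of paths at time zero. We do not address differentiability of the value function or the numerical scheme of \cite{GN}.

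Several ingredients are borrowed. The ratio formula is an index of Gittins type \cite{Gittins}; see also Bank and El Karoui \cite{BEK}. The representation theorem of \cite{BEK} was used in \cite{CF,Ferrari} to obtain different integral equations, also without smooth fit, for capacity expansion problems. Bounding a stopping problem by an exponential martingale is in the spirit of Beibel and Lerche \cite{BL}, and another probabilistic route to Lipschitz boundaries is due to De Angelis and Stabile \cite{DS}. From \cite{GN} we take the level-crossing times that give the lower bound and the convex combination that gives monotonicity. The uniqueness argument is that of Peskir \cite{Peskir}, in the form given in \cite{CCMS,CS}. We carry it out in full, since it takes only a few lines here.

Section~\ref{sec:model} states the problem. Section~\ref{sec:reform} derives the ratio formula and introduces the belief process. Section~\ref{sec:boundary} proves the two theorems. Two routine verifications are in Appendix~\ref{sec:appendix}.

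\section{Model}\label{sec:model}
Throughout, the investment cost $I$, the volatility $\sigma$ and the discount rate $r$ are positive, and $\mu_0<\mu_1<r$. The profit rate is
\[
X_t=x\exp\bigl((\mu_\theta-\tfrac12\sigma^2)t+\sigma W_t\bigr),\qquad x>0,
\]
where $W$ is a standard Brownian motion and $\theta\in\{0,1\}$ is independent of $W$ and equals $1$ with probability $\pi\in[0,1]$. The agent sees only $X$, and her value is
\[
V(x,\pi):=\sup_\tau\E\Bigl[e^{-r\tau}\Bigl(\int_0^\infty e^{-rs}X_{\tau+s}\,ds-I\Bigr)\Bigr].
\]
Here $\tau$ runs over the stopping times of the augmented filtration of $X$. Any term with a factor $e^{-r\tau}$ is zero on $\{\tau=\infty\}$.

We work on the path space of $Y:=X/x$, so that the set of strategies does not depend on $(x,\pi)$. Let $Y$ be the coordinate process on the space of positive continuous paths starting at $1$. Let $\F_t:=\bigcap_{s>t}\sigma(Y_u:u\le s)$, and let $\T$ be the set of $(\F_t)$-stopping times with values in $[0,\infty]$. For $i\in\{0,1\}$, let $\Prob_i$ be the law of a geometric Brownian motion with drift $\mu_i$ and volatility $\sigma$. Under the prior $\pi$, the law of $Y$ is
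\[
\Prob_\pi:=(1-\pi)\Prob_0+\pi\Prob_1 .
\]
Up to null sets, $\T$ consists of the stopping times of the augmented filtration. Since $e^{-r\tau}I=\int_\tau^\infty e^{-rt}rI\,dt$, we obtain
\begin{equation}\label{eq:V}
V(x,\pi)=\sup_{\tau\in\T}\E_\pi\Bigl[\int_\tau^\infty e^{-rt}(xY_t-rI)\,dt\Bigr].
\end{equation}
The choice $\tau=0$ pays $g(x,\pi):=x\bigl(\frac{1-\pi}{r-\mu_0}+\frac{\pi}{r-\mu_1}\bigr)-I$. The stopping set and the boundary function are
\[
D:=\{(x,\pi)\in(0,\infty)\times[0,1]:V(x,\pi)=g(x,\pi)\},\qquad
b(\pi):=\inf\{x:(x,\pi)\in D\}.
\]

\section{A Reformulation in Terms of Ratios}\label{sec:reform}
In this section we compare each strategy with immediate investment. For $\tau\in\T$, put
\[
A_\pi(\tau):=\E_\pi\Bigl[\int_0^\tau e^{-rt}\,dt\Bigr],\qquad
B_\pi(\tau):=\E_\pi\Bigl[\int_0^\tau e^{-rt}Y_t\,dt\Bigr].
\]
Both are finite and affine in $\pi$. The gain from waiting until $\tau$ is the interest saved minus the profit lost, so \eqref{eq:V} reads
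\begin{equation}\label{eq:gain}
V-g=\sup_{\tau\in\T}F_\tau,\qquad\text{where}\quad
F_\tau(x,\pi):=rI\,A_\pi(\tau)-x\,B_\pi(\tau).
\end{equation}
By the Cameron--Martin formula, the density of $\Prob_1$ with respect to $\Prob_0$ on $\F_t$ is
\begin{equation}\label{eq:L}
L_t:=\Bigl(Y_t\,e^{\frac12(\sigma^2-\mu_0-\mu_1)t}\Bigr)^{(\mu_1-\mu_0)/\sigma^2}.
\end{equation}
Under $\Prob_0$, the process $L$ is a geometric Brownian motion with drift $0$ and volatility $(\mu_1-\mu_0)/\sigma$. The following estimate therefore applies to both $Y$ and $L$.

\begin{lemma}\label{lem:bernoulli}
Let $G$ be a geometric Brownian motion relative to $(\F_t)$, with $G_0=1$, drift $m<r$ and volatility $s>0$. The equation $\frac12s^2\beta(\beta-1)+m\beta=r$ has one root in $(1,\infty)$ and one in $(-\infty,0)$. For either root and every $\tau\in\T$,
\begin{equation}\label{eq:bernoulli}
(\beta-1)\,r\,\E\Bigl[\int_0^\tau e^{-rt}\,dt\Bigr]\le
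\beta\,(r-m)\,\E\Bigl[\int_0^\tau e^{-rt}G_t\,dt\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side of the quadratic equation is less than $r$ at $0$ and at $1$, which locates the roots. Call the two expectations $A$ and $B$. By monotone convergence we may assume that $\tau$ is bounded. The processes $e^{-rt}G_t^\beta$ and $e^{-rt}G_t+(r-m)\int_0^te^{-ru}G_u\,du$ are martingales, so
\begin{equation}\label{eq:sampling}
\E[e^{-r\tau}G_\tau^\beta]=1,\qquad
\E[e^{-r\tau}G_\tau]=1-(r-m)B,\qquad
\E[e^{-r\tau}]=1-rA.
\end{equation}
As $\beta\notin[0,1]$, Bernoulli's inequality gives $G_\tau^\beta\ge1-\beta+\beta G_\tau$. Multiplying by $e^{-r\tau}$ and taking expectations, we find $1\ge(1-\beta)(1-rA)+\beta(1-(r-m)B)$. This is \eqref{eq:bernoulli}.
\end{proof}

\begin{corollary}\label{cor:comparable}
There is a constant $K\ge1$ such that, for every $\tau\in\T$, each of the numbers $A_0(\tau)$, $A_1(\tau)$, $B_0(\tau)$, $B_1(\tau)$ is at most $K$ times each of the others.
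\end{corollary}

\begin{proof}
In \eqref{eq:bernoulli}, the positive root bounds the first expectation by a constant multiple of the second, and the negative root gives the reverse bound. Taking $G=Y$ under $\Prob_i$ compares $A_i$ with $B_i$. Taking $G=L$ under $\Prob_0$ compares $A_0$ with
\[
\int_0^\infty e^{-rt}\,\E_0\bigl[L_t\ind_{\{t<\tau\}}\bigr]\,dt
=\int_0^\infty e^{-rt}\,\Prob_1(t<\tau)\,dt=A_1(\tau).\qedhere
\]
\end{proof}

In particular, the four numbers are either all zero or all positive. Let $\T_+$ be the set of stopping times for which they are positive.

\begin{prop}\label{prop:ratio}
We have $D=\{(x,\pi):x\ge b(\pi)\}$ and
\begin{equation}\label{eq:ratio}
b(\pi)=rI\sup_{\tau\in\T_+}\frac{A_\pi(\tau)}{B_\pi(\tau)}\in(0,\,rIK].
\end{equation}
\end{prop}

\begin{proof}
For $\tau\notin\T_+$ we have $F_\tau=0$. So by \eqref{eq:gain}, $(x,\pi)\in D$ if and only if $rIA_\pi(\tau)\le xB_\pi(\tau)$ for all $\tau\in\T_+$. Each ratio lies in $(0,K]$ by Corollary~\ref{cor:comparable}.
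\end{proof}

The belief process is needed only for the integral equation. By Bayes' rule, the conditional probability of $\{\theta=1\}$ at time $t$ is
\begin{equation}\label{eq:belief}
\Pi_t:=\frac{\pi L_t}{1-\pi+\pi L_t}.
\end{equation}
We allow $x=0$ from now on and put $S:=[0,\infty)\times[0,1]$. For $z=(x,\pi)\in S$, let $Z_t=(X_t,\Pi_t)$ with $X_t=xY_t$, and write $\E_z$ for expectations of this process under $\Prob_\pi$. The next lemma is its strong Markov property, which is verified in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:markov}
Let $h:S\to\mathbb R$ be bounded and Borel, and let $w(z):=\E_z[\int_0^\infty e^{-rt}h(Z_t)\,dt]$. Then
\begin{equation}\label{eq:markov}
w(z)=\E_z\Bigl[\int_0^\tau e^{-rt}h(Z_t)\,dt+e^{-r\tau}w(Z_\tau)\Bigr]
\qquad\text{for all }z\in S,\ \tau\in\T.
\end{equation}
\end{lemma}

\section{Characterization of the Boundary Function}\label{sec:boundary}
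We first read off the shape of $b$ from \eqref{eq:ratio}, and then turn to the integral equation.

\subsection{Shape of the Boundary Function}
For $i\in\{0,1\}$, let $\beta_i>1$ solve $\frac12\sigma^2\beta_i(\beta_i-1)+\mu_i\beta_i=r$, and set
\[
x_i^*:=\frac{\beta_i}{\beta_i-1}(r-\mu_i)I,\qquad
\underline b(\pi):=\frac{\beta_0(1-\pi)+\beta_1\pi}
{(\beta_0-1)\frac{1-\pi}{r-\mu_0}+(\beta_1-1)\frac{\pi}{r-\mu_1}}\,I .
\]
Elementary algebra (Lemma~\ref{lem:algebra}) shows that $x_0^*>x_1^*>rI$ and that $\underline b$ decreases strictly from $x_0^*$ to $x_1^*$.

\begin{theorem}\label{thm:properties}
In the model of Section~\ref{sec:model}, the boundary function $b$ is strictly decreasing and Lipschitz continuous on $[0,1]$. Its image is $[x_1^*,x_0^*]$, and it is bounded from below by the decreasing function $\underline b:[0,1]\to[x_1^*,x_0^*]$.
\end{theorem}

\begin{proof}
\emph{Continuity.} Fix $\tau\in\T_+$ and omit it from the notation. By Corollary~\ref{cor:comparable},
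\[
\Bigl|\frac{d}{d\pi}\frac{A_\pi}{B_\pi}\Bigr|
=\Bigl|\frac{A_1-A_0}{B_\pi}-\frac{A_\pi}{B_\pi}\cdot\frac{B_1-B_0}{B_\pi}\Bigr|\le K+K^2 .
\]
Hence the supremum \eqref{eq:ratio} is Lipschitz with constant $rI(K+K^2)$.

\emph{Lower bound.} For $\delta>1$, let $\eta$ be the first time at which $Y$ reaches $\delta$. Apply \eqref{eq:sampling} to $Y$ under $\Prob_i$ at $\eta\wedge n$, and let $n\to\infty$. Since $Y\le\delta$ up to time $\eta$, we get $\E_i[e^{-r\eta}]=\delta^{-\beta_i}$ and
\[
rA_i(\eta)=1-\delta^{-\beta_i},\qquad (r-\mu_i)B_i(\eta)=1-\delta^{1-\beta_i}.
\]
After division by $\delta-1$, these tend to $\beta_i$ and $\beta_i-1$ as $\delta\downarrow1$. Thus $rIA_\pi(\eta)/B_\pi(\eta)\to\underline b(\pi)$, and $b\ge\underline b$.

\emph{Endpoints.} For $G=Y$ and $\beta=\beta_i$, inequality \eqref{eq:bernoulli} says that $rIA_i\le x_i^*B_i$. So $b(i)\le x_i^*=\underline b(i)$, and therefore $b(i)=x_i^*$.

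\emph{Monotonicity.} Let $\pi<\hat\pi$ and write $\hat\pi=(1-\lambda)\pi+\lambda$ with $\lambda\in(0,1]$. Note that $b(\pi)\ge\underline b(\pi)>x_1^*$. For every $\tau\in\T_+$,
\[
rIA_{\hat\pi}\le(1-\lambda)\,b(\pi)B_\pi+\lambda x_1^*B_1
=b(\pi)B_{\hat\pi}-\lambda\bigl(b(\pi)-x_1^*\bigr)B_1 .
\]
Dividing by $B_{\hat\pi}\le KB_1$ and taking the supremum gives $b(\hat\pi)\le b(\pi)-\lambda(b(\pi)-x_1^*)/K<b(\pi)$. The image of $b$ is now $[b(1),b(0)]=[x_1^*,x_0^*]$.
\end{proof}

\subsection{The Integral Equation}
Let $\mathcal A$ be the set of continuous nonincreasing functions $a:[0,1]\to[rI,\infty)$. It contains $b$. It also contains the class $\mathcal M$ of \cite[Theorem~4.7]{GN}, which consists of those $a\in\mathcal A$ with $\underline b\le a\le x_0^*$ and $a(1)=x_1^*$. By Theorem~\ref{thm:properties}, $b\in\mathcal M$.

\begin{theorem}\label{thm:equation}
In the model of Section~\ref{sec:model}, the boundary function $b$ is the only $a\in\mathcal A$ that satisfies
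\begin{equation}\label{eq:integral}
\E_{(a(\pi),\pi)}\Bigl[\int_0^\infty e^{-rt}(X_t-rI)\,\ind_{\{X_t\le a(\Pi_t)\}}\,dt\Bigr]=0
\qquad\text{for all }\pi\in[0,1].
\end{equation}
Moreover, it is optimal to invest at the first time at which $X_t\ge b(\Pi_t)$, and
\begin{equation}\label{eq:representation}
V(x,\pi)=\E_{(x,\pi)}\Bigl[\int_0^\infty e^{-rt}(X_t-rI)\,\ind_{\{X_t>b(\Pi_t)\}}\,dt\Bigr].
\end{equation}
\end{theorem}

We attach a function $w_a$ to each curve $a\in\mathcal A$, show that it depends continuously on the curve, and determine its sign when $a$ lies strictly on one side of $b$. Put
\[
h_a(x,\pi):=(rI-x)\,\ind_{\{x\le a(\pi)\}},\qquad
w_a(z):=\E_z\Bigl[\int_0^\infty e^{-rt}h_a(Z_t)\,dt\Bigr].
\]
Then $|h_a|\le a(0)$, and \eqref{eq:integral} says that $w_a$ vanishes on the graph $\Gamma_a:=\{(a(\pi),\pi):\pi\in[0,1]\}$. For a given starting point, let
\[
\tau_a:=\inf\{t\ge0:X_t\ge a(\Pi_t)\},\qquad
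\gamma_a:=\inf\{t\ge0:X_t\le a(\Pi_t)\}.
\]
Since $a\ge rI$, we have $h_a(x,\pi)\ge rI-x$ everywhere. Along the path of $Z$, equality holds before $\tau_a$, while $h_a$ vanishes before $\gamma_a$. So \eqref{eq:markov} gives, for all $z\in S$ and $\tau\in\T$,
\begin{align}
w_a(z)&\ge F_\tau(z)+\E_z[e^{-r\tau}w_a(Z_\tau)],\quad\text{with equality for }\tau=\tau_a,\label{eq:up}\\
w_a(z)&=\E_z[e^{-r\gamma_a}w_a(Z_{\gamma_a})].\label{eq:down}
\end{align}

\begin{lemma}\label{lem:continuity}
If $a_n\to a$ uniformly in $\mathcal A$ and $z_n\to z$ in $S$, then $w_{a_n}(z_n)\to w_a(z)$.
\end{lemma}

\begin{proof}
Fix $t>0$ and start from $z=(x,\pi)$. By \eqref{eq:L} and \eqref{eq:belief}, $X_t-a(\Pi_t)$ is a strictly increasing function of $Y_t$ if $x>0$, and it is negative if $x=0$. Hence it is nonzero almost surely under $\Prob_0$ and under $\Prob_1$. Where it is nonzero, $h_{a_n}(Z_t)$ for the starting point $z_n$ converges to $h_a(Z_t)$ for the starting point $z$. Now apply dominated convergence under $\Prob_0$ and $\Prob_1$ separately.
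\end{proof}

\begin{lemma}\label{lem:sign}
Let $a\in\mathcal A$.
\begin{itemize}
\item[(i)] If $a<b$ on $[0,1]$, then $w_a\ge0$ on $S$.
\item[(ii)] If $a>b$ on $[0,1]$, then $w_a\le0$ on $D$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $w_a$ is continuous and the set $C:=\{(x,\pi)\in S:x\le a(\pi)\}$ is compact. Let $m:=\min\{0,\min_Cw_a\}$. By \eqref{eq:down}, $w_a\ge m$ on $S$. Suppose that $m<0$, so that $m=w_a(z)$ for some $z=(x,\pi)\in C$. Then $x>0$, because $w_a(0,\pi)=I$. Also $x<b(\pi)$, so $F_\tau(z)>0$ for some $\tau\in\T$. Now \eqref{eq:up} gives the contradiction
\[
m\ge F_\tau(z)+m\,\E_z[e^{-r\tau}]>m .
\]

(ii) Let $M:=\max\{0,\max_{\Gamma_b}w_a\}$. From a starting point in $D$, we have $h_a(Z_t)\le0$ for $t<\gamma_b$, since $b>rI$. Also $Z_{\gamma_b}\in\Gamma_b$ if $\gamma_b<\infty$. Thus \eqref{eq:markov} gives $w_a\le M$ on $D$. Suppose that $M>0$, so that $M=w_a(z)$ for some $z\in\Gamma_b$. From this starting point, $\tau_a>0$, and $Z_{\tau_a}\in D$ if $\tau_a<\infty$. Moreover $F_{\tau_a}(z)\le0$, because $z\in D$. The equality case of \eqref{eq:up} gives the contradiction
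\[
M\le M\,\E_z[e^{-r\tau_a}]<M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equation}]
\emph{Existence.} Since $b\ge x_1^*>rI$, the curves $b\pm\varepsilon$ belong to $\mathcal A$ for small $\varepsilon>0$. Apply Lemma~\ref{lem:sign} to them and let $\varepsilon\downarrow0$. By Lemma~\ref{lem:continuity},
\[
w_b\ge0\ \text{ on }S\qquad\text{and}\qquad w_b=0\ \text{ on }D .
\]
In particular, $b$ solves \eqref{eq:integral}. Furthermore, \eqref{eq:up} now gives $w_b\ge F_\tau$ for every $\tau\in\T$, with equality for $\tau_b$. By \eqref{eq:gain}, $\tau_b$ is optimal and $V=g+w_b$, which is \eqref{eq:representation}.

\emph{Uniqueness.} Let $a\in\mathcal A$ solve \eqref{eq:integral}. By \eqref{eq:down}, $w_a$ vanishes on $\{x\ge a(\pi)\}$. Hence \eqref{eq:up} gives
\begin{equation}\label{eq:below}
w_a(z)=F_{\tau_a}(z)\le w_b(z)\qquad\text{for all }z\in S.
\end{equation}

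Suppose that $a(\pi)>b(\pi)$ for some $\pi$, and start from $z=(a(\pi),\pi)$. Then $\gamma_b>0$. By \eqref{eq:below}, $w_a\le0$ on $\Gamma_b$, so \eqref{eq:markov} yields
\begin{equation}\label{eq:contradiction}
0=w_a(z)\le\E_z\Bigl[\int_0^{\gamma_b}e^{-rt}(rI-X_t)\,\ind_{\{X_t\le a(\Pi_t)\}}\,dt\Bigr].
\end{equation}
Under each $\Prob_i$, both $\ln Y_t$ and $\ln L_t$ are a positive multiple of the same Brownian motion $W_t$ plus a multiple of $t$. As $\liminf_{t\downarrow0}W_t/t=-\infty$, there is almost surely a time $t\in(0,\gamma_b)$ with $Y_t<1$ and $L_t<1$. At this time $\Pi_t\le\pi$, and so $X_t<a(\pi)\le a(\Pi_t)$. By continuity, $X<a(\Pi)$ on an interval around $t$. Since $X>rI$ before $\gamma_b$, the right-hand side of \eqref{eq:contradiction} is negative. This contradiction shows that $a\le b$.

Finally, suppose that $a(\pi)<x<b(\pi)$ for some $z=(x,\pi)$. By \eqref{eq:below},
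\[
0\le w_b(z)-w_a(z)
=\E_z\Bigl[\int_0^\infty e^{-rt}(rI-X_t)\,\ind_{\{a(\Pi_t)<X_t\le b(\Pi_t)\}}\,dt\Bigr].
\]
The integrand is nonpositive because $a\ge rI$, and it is negative for small $t$ by continuity of the paths. This is again a contradiction, so $a=b$.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
On $\{\tau<\infty\}$, put $Y'_t:=Y_{\tau+t}/Y_\tau$. Let $H\in\F_\tau$ with $H\subseteq\{\tau<\infty\}$. Optional sampling gives $\Prob_1(H)=\E_0[L_\tau\ind_H]$. So on such sets $\Prob_\pi$ has density $1-\pi+\pi L_\tau$ with respect to $\Prob_0$, and
\[
\E_\pi[\Pi_\tau\ind_H]=\pi\,\Prob_1(H),\qquad
\E_\pi[(1-\Pi_\tau)\ind_H]=(1-\pi)\,\Prob_0(H).
\]
For any measurable set of paths $J$, the strong Markov property of Brownian motion under $\Prob_0$ and $\Prob_1$ then yields
\[
\Prob_\pi(H\cap\{Y'\in J\})
=(1-\pi)\Prob_0(H)\Prob_0(J)+\pi\Prob_1(H)\Prob_1(J)
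=\E_\pi[\ind_H\,\Prob_{\Pi_\tau}(J)].
\]
Thus $Y'$ has conditional law $\Prob_{\Pi_\tau}$ given $\F_\tau$. By \eqref{eq:L} and \eqref{eq:belief}, $Z_{\tau+\cdot}$ is obtained from $Z_\tau$ and $Y'$ in the same way as $Z$ is obtained from $z$ and $Y$. Hence $\E_z[\int_\tau^\infty e^{-rt}h(Z_t)\,dt\mid\F_\tau]=e^{-r\tau}w(Z_\tau)$, and \eqref{eq:markov} follows.
\end{proof}

The last lemma is the computation of \cite[Lemmas~A.1 and~A.2]{GN}, included for completeness.

\begin{lemma}\label{lem:algebra}
We have $x_0^*>x_1^*>rI$, and $\underline b$ decreases strictly from $x_0^*$ to $x_1^*$.
\end{lemma}

\begin{proof}
The quadratic equation can be written as $\mu_i=r/\beta_i-\frac12\sigma^2(\beta_i-1)$. The right-hand side decreases in $\beta_i$, so $\beta_0>\beta_1$. Substituting for $\mu_i$ gives $x_i^*=(r+\frac12\sigma^2\beta_i)I$, which proves the first claim. Finally, $\underline b(\pi)$ is the weighted mean of $x_0^*$ and $x_1^*$ with weights $(1-\pi)\frac{\beta_0-1}{r-\mu_0}$ and $\pi\frac{\beta_1-1}{r-\mu_1}$. The share of the second weight increases strictly from $0$ to $1$.
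\end{proof}

\end{document}
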